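# A Short Proof of Robust Learning with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who delegates purchases to a learning algorithm risks revealing his valuation to the seller. Okumura (2025) constructs two algorithms that learn a best action against every stationary seller, one of them at the minimax rate up to logarithmic factors, and that leave every type his static screening rent against a revenue-maximizing adaptive seller. We give a short proof of this theorem for the same algorithms and under the same assumptions. We show that every adaptive strategy is dominated, up to a vanishing error, by a lottery over finitely many offers, each consisting of a price and a set of buying types. An offer either preserves all static rents or loses a fixed amount of revenue, and rent protection follows. The argument needs no limits of mechanisms and gives finite-horizon bounds. We also give a short proof that no-external-regret algorithms permit full surplus extraction.

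## 1 Introduction

A firm that buys through an algorithm often starts without knowing the terms of trade. The algorithm must experiment, and its choices tell the seller how much the firm is willing to pay. A seller who adapts can then raise her price. Can the firm learn efficiently and still keep its information rent?

The main theorem of Okumura (2025, Theorem 2) says that it can. The two algorithms in that paper first try every action on a fixed schedule and record the average terms as a menu. They then pursue the actions that look best, and quit if the terms drift from the menu. The difficult part of the theorem concerns an adaptive seller, who can randomize the menu, learn the type, and make different types quit at different times.

The contribution of this paper is a simpler proof of the whole theorem. The original proof, the only one we know of, treats the adaptive seller in four steps. It follows a chain of replacement actions through the elimination rounds (Lemma A.2 there). It normalizes conditional action counts to build a random, approximately incentive compatible mechanism (Appendix D.3). It takes weak limits of the joint laws of these mechanisms and the participation rates (Lemma A.1). Finally, it uses a characterization of all optimal static mechanisms (Proposition 4) to show that quitting destroys no rent in the limit.

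Two observations replace these steps. First, *only the first elimination round matters for rent protection*. In that round every action competes against the best action on the menu, so every survivor is nearly best. Later rounds only remove actions.

Second, *the seller effectively chooses among finitely many offers*. Any menu acts like a random posted price, and in a randomly chosen period quitting merely determines which types are still present. So her strategy reduces to a lottery over pairs consisting of a price and a set of buyers. A pair that maximizes revenue is an optimal static mechanism, and therefore gives the required rents by definition. Every other pair loses at least a fixed amount, so a nearly optimal seller rarely uses it.

The only result we use without proof is Hoeffding's inequality. The argument also bounds each type's lost rent at a finite horizon, linearly in the seller's optimization error. As a separate point, we shorten the proof of the companion impossibility theorem (Okumura, 2025, Theorem 1).

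**Related literature.** The model, the algorithms, and the qualitative statements of both theorems are due to Okumura (2025). We keep three ideas from that paper's proof: all types face a common menu, the tests tie realized outcomes to that menu, and a slightly discounted price attains the static revenue. The analysis under stationarity is the standard one for uniform exploration and successive elimination (Slivkins, 2019, Chapter 1), as it is there. We write it out for completeness.

The representation of a one-good mechanism as a random posted price is classical (Myerson, 1981; Riley and Zeckhauser, 1983; Manelli and Vincent, 2007). Lemma 1 is a finite-type version that allows approximate choices. Its use of right-hand slopes parallels the seller-favorable mechanisms of Hart and Reny (2015). Balseiro, Besbes, and Castro (2021) show that, with a continuum of types, approximate optimization can raise revenue by more than a linear term. The constant in our linear bound accordingly depends on the spacing of the types.

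Braverman et al. (2018) study selling to a no-regret buyer whose value is redrawn each period. As Okumura explains, the method of Brown, Schneider, and Vodrahalli (2023) extracts a fixed buyer's surplus under an anytime regret assumption. Our extraction strategy resembles the descending prices of Amin, Rostamizadeh, and Syed (2013) and the repetition of rejected prices in Mohri and Muñoz Medina (2014), both designed for strategic buyers who discount.

**Roadmap.** Section 2 sets out the model, and Section 3 treats no-regret algorithms. Section 4 relates the static benchmark to offers. Section 5 states the main theorem, and Section 6 closes with remarks. The proof of the main theorem occupies Appendices A, C, and D and is independent of Section 3.

## 2 Model

### 2.1 Interaction and payoffs

An agent (he) and a principal (she) trade for $T$ periods. The agent has a fixed private type $\theta$ in a finite set $\Theta\subset[0,p_{\max})$ with at least two positive elements. Write $\bar\theta=\max\Theta$. His action set $\mathcal A$ has $K\ge2$ elements, including an opt-out action $a_0$.

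In period $t$ the agent picks $a_t\in\mathcal A$. Simultaneously, the principal picks a mechanism consisting of $x_t:\mathcal A\to\{0,1\}$ and $p_t:\mathcal A\to[0,p_{\max}]$, with $x_t(a_0)=p_t(a_0)=0$. The agent sees only $(x_t(a_t),p_t(a_t))$ and gets utility $\theta x_t(a_t)-p_t(a_t)$. The principal sees $a_t$ and receives $p_t(a_t)$.

A *learning algorithm* assigns the agent a behavioral strategy for each $(\theta,T)$. The principal knows the algorithm and may use any behavioral strategy $\sigma$. Her strategy is *stationary* if the mechanisms are drawn independently from one fixed distribution. Given the algorithm and $\sigma$, let $\bar p_{\theta,T}$ and $\bar u_{\theta,T}$ be the expected time-average payment and utility of type $\theta$.

For a full-support prior $\pi$ on $\Theta$, put
$$
\operatorname{Rev}_T(\sigma)=\sum_\theta\pi(\theta)\,\bar p_{\theta,T},
\qquad
V_T(\pi)=\sup_\sigma\operatorname{Rev}_T(\sigma).
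$$
A sequence $(\sigma^T)_T$ is *asymptotically optimal* if $V_T(\pi)-\operatorname{Rev}_T(\sigma^T)\to0$.

### 2.2 Learning criteria

The agent's *external regret* is
$$
\operatorname{ER}_T(\theta,\sigma)=\max_{a\in\mathcal A}\mathbb E\Big[\frac1T\sum_{t=1}^T\big(\theta x_t(a)-p_t(a)\big)\Big]-\bar u_{\theta,T},
$$
where the mechanisms are those generated by actual play.

**Definition 1 (Learning criteria).** An algorithm is *consistent* if the supremum of $\operatorname{ER}_T$ over types and stationary strategies tends to zero. It is *rate-optimal* if this supremum is $O(T^{-1/2})$ up to logarithmic factors. It has *no external regret* if $\limsup_T\operatorname{ER}_T(\theta,\sigma^T)\le0$ for every type and every sequence of strategies. It is *asymptotically individually rational* if $\liminf_T\bar u_{\theta,T}\ge0$ for every type and every sequence of strategies.

## 3 Limits of no-regret algorithms

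Low regret against all strategies leaves the agent with no protection.

**Theorem 1 (Full surplus extraction; Okumura, 2025).** *Fix an algorithm with no external regret and $\varepsilon>0$. For all large $T$, the principal has a strategy under which $\bar p_{\theta,T}\ge\theta-\varepsilon$ for every $\theta\in\Theta$.*

The principal walks down a list of prices, one just below each positive type. She leaves a price only after it has been refused a set number of times. These quotas grow quickly as the price falls, yet all are $o(T)$. An agent who exhausts the quota of the first price he can afford incurs too much regret. One regret inequality thus replaces the classification tests, auxiliary policies, and coupling of the original proof. Appendix B gives the details.

## 4 Protecting information rents

### 4.1 The static benchmark

A *static mechanism* assigns each type a pair $(x,p)\in[0,1]\times[0,p_{\max}]$, worth $\theta x-p$ to type $\theta$. It is *feasible* if each type weakly prefers his own pair to every other type's pair and to $(0,0)$. Let $\operatorname{Rev}^*(\pi)$ be the largest expected payment of a feasible mechanism. The *static screening rent* $u^*(\theta,\pi)$ is the lowest utility of type $\theta$ among feasible mechanisms that earn $\operatorname{Rev}^*(\pi)$.

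**Definition 2 (No dynamic rent extraction).** An algorithm satisfies *no dynamic rent extraction* if $\liminf_T\bar u_{\theta,T}\ge u^*(\theta,\pi)$ for every type $\theta$, every full-support $\pi$, and every sequence of strategies that is asymptotically optimal for $\pi$.

### 4.2 Menus and offers

A *menu* is a finite set $M\subset[0,1]\times[0,p_{\max}]$ containing $(0,0)$. Its value to type $\theta$ is
$$
w(\theta)=\max_{(x,p)\in M}(\theta x-p).
$$
An entry is *$\varepsilon$-best* for $\theta$ if $\theta x-p\ge w(\theta)-\varepsilon$. Let $\Theta_0=\Theta\cup\{0\}$, and let $d$ be the smallest distance between two points of $\Theta_0$.

**Lemma 1 (A menu is a random price).** *For every menu there is a random price $Q\in\Theta_0$ such that, whenever $\theta\in\Theta$, $\varepsilon\ge0$, and $(x,p)$ is $\varepsilon$-best for $\theta$,*
$$
w(\theta)=\mathbb E[(\theta-Q)_+],
\qquad
p\le\mathbb E[Q\mathbf 1\{Q\le\theta\}]+(1+\bar\theta/d)\,\varepsilon .
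$$

An *offer* is a pair $(q,S)$ with $q\in\Theta_0$ and $S\subseteq\{\theta\in\Theta:\theta\ge q\}$. Types in $S$ buy at price $q$, and the others do not trade. The offer has revenue $q\,\pi(S)$ and gives type $\theta$ utility $(\theta-q)\mathbf 1\{\theta\in S\}\ge0$. An offer may exclude willing buyers, so it need not be a feasible static mechanism.

**Proposition 1.** *For a full-support prior $\pi$, the largest revenue of an offer is $\operatorname{Rev}^*(\pi)$. Every offer attaining it has $q>0$ and $S=\{\theta\in\Theta:\theta\ge q\}$, and gives each type at least $u^*(\theta,\pi)$.*

Call these offers *optimal*. There are finitely many offers, and $(0,\varnothing)$ is not optimal, so we can define the gap
$$
\eta(\pi)=\min\big\{\operatorname{Rev}^*(\pi)-q\,\pi(S):(q,S)\text{ is not optimal}\big\}\in(0,\bar\theta].
$$
The gap is positive even when several prices are optimal.

## 5 Robust learning algorithms

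### 5.1 The two guarded algorithms

We recall Guarded Uniform Exploration (G-UE) and Guarded Successive Elimination (G-SE) from Okumura (2025). Put
$$
B=\max\{1,\bar\theta+p_{\max}\},\qquad
\rho_s=B\sqrt{\frac{2\log T}{s}},\qquad
m=\begin{cases}\lceil T^{2/3}(\log T)^{1/3}\rceil&\text{for G-UE},\\ \lceil\sqrt T\,\rceil&\text{for G-SE},\end{cases}
$$
and write $\rho=\rho_m$. Thus $\rho$ has order $(\log T/T)^{1/3}$ for G-UE and $T^{-1/4}\sqrt{\log T}$ for G-SE. In both cases $\rho\to0$ and $m/T=O(\rho)$.

**Phase 1.** Both algorithms play each action $m$ times, in a fixed order that does not depend on the type. Let $X_a$ and $P_a$ be the average allocation and payment observed for action $a$. These pairs form the *empirical menu* $M$.

**Phase 2 of G-UE.** The agent picks one action $a$ maximizing $\theta X_a-P_a$ and repeats it. After each play, he tests the sample of all its Phase 2 observations.

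**Phase 2 of G-SE.** All actions start active. In each round the agent plays every active action once, in a fixed order. After each play, he tests the sample of all observations of that action from both phases. At the end of a round, the active actions have a common number $s$ of observations from both phases, with average utilities $\hat u(a)$. He permanently eliminates every active $a$ with
$$
\hat u(a)<\max_{b\text{ active}}\hat u(b)-2\rho_s .
$$

**The test.** A sample of $s$ observations of $a$ passes if its average allocation and average payment are within $\rho+\rho_s$ of $X_a$ and $P_a$, respectively. After a failure, the agent plays $a_0$ for the rest of the game.

### 5.2 Guarantees

**Theorem 2 (Robust learning).** *The following hold for G-UE and G-SE.*

1. *Both are consistent and satisfy no dynamic rent extraction, and G-SE is rate-optimal.*
2. *For every full-support prior, $V_T(\pi)\to\operatorname{Rev}^*(\pi)$.*
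3. *Both are asymptotically individually rational.*

*Moreover, there are $C$ and $T_0$, depending only on $K$, $\Theta$, and $p_{\max}$, such that for all $T\ge T_0$, all full-support $\pi$, all strategies $\sigma$, and all types $\theta$,*
$$
|V_T(\pi)-\operatorname{Rev}^*(\pi)|\le C\rho, \tag{1}
$$
$$
\bar u_{\theta,T}\ge u^*(\theta,\pi)-\frac{C}{\eta(\pi)}\big(V_T(\pi)-\operatorname{Rev}_T(\sigma)+\rho\big). \tag{2}
$$

Parts 1–3 are Theorem 2 of Okumura (2025). The bounds (1) and (2) are additional.

The proof runs as follows. Let all types play from one common Phase 1, and look at a uniformly random period. Lemma 1 turns the empirical menu into a price $Q$. Let $S$ consist of the types who can afford $Q$ and who, in that period, are past the initial exploration and have failed no test. Up to $O(\rho)$, each type pays no more, and gains no less, than under the random offer $(Q,S)$. If this offer is nonoptimal with probability $\beta$, the principal loses at least $\eta(\pi)\beta$, while each type loses at most a fraction $\beta$ of his static rent. Since she can nearly earn $\operatorname{Rev}^*(\pi)$ with a constant price, asymptotic optimality forces $\beta\to0$.

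## 6 Conclusion

Against a guarded algorithm, what the principal learns after Phase 1 lets her exclude types but not appreciably raise their prices. Exclusion at a positive price costs revenue. Treating the price and the set of buyers as one finite object makes this reasoning a proof and gives explicit error bounds. We have not revisited the sharpness theorem or the extension to unknown values in Okumura (2025).

# Appendix

In Appendices A and D, implied constants depend only on $K$, $\Theta$, and $p_{\max}$. The horizon is large enough that $K(m+1)\le T$ and $3\rho$ is below every positive type.

## A Stationary regret

Fix a type and a stationary strategy. Let $\Delta(a)\in[0,B]$ be the gap between the highest mean utility of an action and that of $a$. Each mechanism is independent of the action played against it, so $T\cdot\operatorname{ER}_T=\mathbb E\sum_t\Delta(a_t)$.

We may generate the agent's observations by drawing an i.i.d. sequence of outcomes for each action in advance and revealing one term per play. Hoeffding's (1963) inequality says that an average of $s$ independent variables, each in an interval of length $B$, misses its mean by more than $r$ with probability at most $2e^{-2sr^2/B^2}$. For $r=\rho_s$ this is $2T^{-4}$.

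Apply this to allocation, payment, and utility, for every action and every $s\le T$, using both terms $1,\dots,s$ and terms $m+1,\dots,m+s$. Outside an event of probability at most $12KT^{-3}$, all these averages are within $\rho_s$ of their means. The exceptional event contributes $O(T^{-3})$ to $\operatorname{ER}_T$. Off that event, every test passes by the triangle inequality, and we argue as follows.

G-UE selects an action with $\Delta(a)\le2\rho$. Hence $\sum_t\Delta(a_t)\le BKm+2T\rho$, and $\operatorname{ER}_T=O(\rho)$.

G-SE never eliminates an action with the highest mean, because no estimate exceeds that action's estimate by more than $2\rho_s$. An action that survives a round with $s$ observations therefore has $\Delta(a)\le4\rho_s$, which bounds the cost of its next play. Hence
$$
\sum_t\Delta(a_t)\le BK(m+1)+K\sum_{s=1}^T4\rho_s=O\big(\sqrt{T\log T}\big).
$$
So both algorithms are consistent, and G-SE is rate-optimal. ∎

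## B Full surplus extraction (Theorem 1)

*Proof.* Let $r_T=\max\{1/T,\ \sup_{\theta,\sigma}\operatorname{ER}_T(\theta,\sigma)\}$. Then $r_T\to0$: apply the no-regret property, for each of the finitely many types, to strategies within $1/T$ of that type's supremum. The claim is trivial for a zero type. List the positive types as $\theta_1<\dots<\theta_n$, fix $0<\delta<\min\{\varepsilon,\theta_1\}$, and set $L_k=\lceil Tr_T^{k/(n+1)}\rceil$. Since $Tr_T\ge1$ and $r_T\to0$,
$$
L_k=o(T),\qquad Tr_T+\sum_{j>k}L_j=o(L_k)\qquad(1\le k\le n). \tag{3}
$$

The principal sells at a price $q_t$ through one action $b\ne a_0$ and assigns $(0,0)$ to all other actions, which we call *refusals*. She starts at the price $\theta_n-\delta$. Once $\theta_k-\delta$ has been refused $L_k$ times, she moves to $\theta_{k-1}-\delta$, or permanently to $0$ if $k=1$.

Suppose the type is $\theta_k$, and let $E$ be the event that $\theta_k-\delta$ is refused $L_k$ times. Refusals of lower prices only add to the regret against $b$, so
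$$
Tr_T\ \ge\ \mathbb E\sum_{t:\,a_t\ne b}(\theta_k-q_t)\ \ge\ \delta L_k\Pr(E)-\bar\theta\sum_{j>k}L_j .
$$
By (3), $\Pr(E)\to0$. Off $E$, every price is at least $\theta_k-\delta$ and there are at most $\sum_jL_j=o(T)$ refusals. Thus $\liminf_T\bar p_{\theta_k,T}\ge\theta_k-\delta>\theta_k-\varepsilon$ for each $k$. ∎

## C The static benchmark

*Proof of Lemma 1.* The function $w$ is a maximum of affine functions with slopes in $[0,1]$, and $w(0)=0$. For $\theta\in\Theta_0$ with successor $\theta'$ in $\Theta_0$, put
$$
F(\theta)=\frac{w(\theta')-w(\theta)}{\theta'-\theta},
$$
and put $F(\bar\theta)=1$. These numbers lie in $[0,1]$ and are nondecreasing by convexity. So there is a random $Q\in\Theta_0$ with $\Pr(Q\le\theta)=F(\theta)$. The function $\theta\mapsto\mathbb E[(\theta-Q)_+]$ vanishes at $0$ and has slope $F(\theta)$ between $\theta$ and $\theta'$. It therefore agrees with $w$ on $\Theta_0$.

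Let $(x,p)$ be $\varepsilon$-best for $\theta$. If $\theta<\bar\theta$, then
$$
w(\theta')\ge\theta'x-p\ge w(\theta)-\varepsilon+(\theta'-\theta)x,
$$
so $x\le F(\theta)+\varepsilon/d$. This bound is trivial if $\theta=\bar\theta$. Hence
$$
p\le\theta x-w(\theta)+\varepsilon\le\theta F(\theta)-w(\theta)+(1+\bar\theta/d)\,\varepsilon .
$$
Finally, $\theta F(\theta)-\mathbb E[(\theta-Q)_+]=\mathbb E[Q\mathbf 1\{Q\le\theta\}]$. ∎

*Proof of Proposition 1.* Let $R>0$ be the largest revenue of an offer. The pairs of a feasible static mechanism, together with $(0,0)$, form a menu in which each type's own pair is $0$-best. By Lemma 1, the mechanism earns at most $\mathbb E[Q\,\pi(\{\theta:\theta\ge Q\})]\le R$.

An offer earning $R$ has $q>0$, and full support forces $S=\{\theta:\theta\ge q\}$. It is thus an ordinary posted price, which is feasible. So $R=\operatorname{Rev}^*(\pi)$ and the offer is an optimal static mechanism. It gives each type at least $u^*(\theta,\pi)$ by the definition of $u^*$. ∎

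## D Robust learning (Theorem 2)

### D.1 Play follows the menu

Let $\tau$ be the period of the first failed test, with $\tau=T+1$ if none fails. Call period $t$ *regular* if $K(m+1)<t<\tau$.

**Lemma A.1.** *For either algorithm, every type $\theta$, and every path of play:*

*(a) in each regular period, $(X_{a_t},P_{a_t})$ is $4\rho$-best for $\theta$ in the empirical menu;*

*(b) the total allocation and payment satisfy*
$$
\sum_{t=1}^T\big(x_t(a_t),p_t(a_t)\big)=\sum_{t\text{ regular}}(X_{a_t},P_{a_t})+O(T\rho).
$$

*Proof.* (a) G-UE plays a best entry. Under G-SE, an action played in a regular period has survived the first round, which ends in period $K(m+1)$. All actions were active in that round. Each estimate $\hat u(a)$ then used just one observation beyond Phase 1, so it was within $B/(m+1)\le\rho$ of $\theta X_a-P_a$. With these estimates,
$$
\theta X_{a_t}-P_{a_t}\ge\hat u(a_t)-\rho\ge\max_{a\in\mathcal A}\hat u(a)-3\rho\ge w(\theta)-4\rho .
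$$

(b) We treat payments; allocations are handled identically. We first show that
$$
\Big|\sum_{t<\tau}\big(p_t(a_t)-P_{a_t}\big)\Big|\le2T\rho .
$$
The Phase 1 terms of each action sum to zero. For G-UE, if there are $s\ge1$ Phase 2 plays before $\tau$, the last passed test bounds their contribution by $s(\rho+\rho_s)\le T\rho+T\rho_T\le2T\rho$. For G-SE, an action played $s>m$ times before $\tau$ contributes at most $s(\rho+\rho_s)\le2s\rho$ by its last passed test, and these counts sum to at most $T$.

Nothing is paid after $\tau$. Adding the payment at $\tau$, if any, and dropping the menu terms with $t\le K(m+1)$ changes the two sums by $O(m)=O(T\rho)$. ∎

### D.2 From strategies to offers

**Lemma A.2.** *For either algorithm and every strategy of the principal, there is a random offer $(Q,S)$ such that, for every type $\theta$,*
$$
\bar p_{\theta,T}\le\mathbb E[Q\mathbf 1\{\theta\in S\}]+O(\rho),
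\qquad
\bar u_{\theta,T}\ge\mathbb E[(\theta-Q)\mathbf 1\{\theta\in S\}]-O(\rho).
$$

*Proof.* Phase 1 actions do not depend on the type, so the Phase 1 history has the same law for all types. Generate this history once, and continue the game from it separately for each type. Each of the resulting plays has the correct law, and all share one empirical menu $M$.

Draw a period $J$ uniformly from $\{1,\dots,T\}$, independently of the plays. Given the plays and $J$, draw $Q$ from the distribution constructed for $M$ in Lemma 1. Let $I_\theta$ indicate that $J$ is regular in the play of type $\theta$, and set
$$
S=\{\theta\in\Theta:\ I_\theta=1,\ \theta\ge Q\}.
$$

Let $(X^\theta,P^\theta)$ be the menu entry of the action that type $\theta$ plays in period $J$. By Lemma A.1(b),
$$
\bar p_{\theta,T}=\mathbb E[I_\theta P^\theta]+O(\rho),
\qquad
\bar u_{\theta,T}=\mathbb E[I_\theta(\theta X^\theta-P^\theta)]+O(\rho).
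$$
When $I_\theta=1$, Lemma A.1(a) and Lemma 1 give
$$
P^\theta\le\mathbb E[Q\mathbf 1\{Q\le\theta\}\mid M]+O(\rho),
\qquad
\theta X^\theta-P^\theta\ge\mathbb E[(\theta-Q)_+\mid M]-4\rho .
$$
Multiply by $I_\theta$ and take expectations. The claim follows because $Q$ and $I_\theta$ are independent given $M$, and $I_\theta\mathbf 1\{Q\le\theta\}=\mathbf 1\{\theta\in S\}$. ∎

### D.3 Revenue and rents

*Proof of Theorem 2.* Appendix A gives consistency and rate-optimality. Every offer gives nonnegative utility, so Lemma A.2 yields $\bar u_{\theta,T}\ge-O(\rho)$ under every strategy. This is part 3.

Fix a full-support $\pi$ and a strategy $\sigma$. Let $\beta$ be the probability that the offer in Lemma A.2 is not optimal. By that lemma and Proposition 1,
$$
\operatorname{Rev}_T(\sigma)\le\operatorname{Rev}^*(\pi)-\eta(\pi)\beta+O(\rho), \tag{4}
$$
$$
\bar u_{\theta,T}\ge(1-\beta)\,u^*(\theta,\pi)-O(\rho). \tag{5}
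$$

For a lower bound on $V_T(\pi)$, take an optimal offer $(q,S^*)$. In every period, let the principal assign $(1,q-3\rho)$ to one action $b\ne a_0$ and $(0,0)$ to the rest. Outcomes are constant, so no test fails. Each type in $S^*$ gets at least $3\rho$ from $b$ and zero from the other actions. So G-UE selects $b$, and G-SE eliminates all other actions in the first round. Therefore
$$
V_T(\pi)\ge\Big(1-\frac{K(m+1)}{T}\Big)(q-3\rho)\,\pi(S^*)\ge\operatorname{Rev}^*(\pi)-O(\rho). \tag{6}
$$

Since (4) holds for every $\sigma$, (4) and (6) prove (1) and part 2. They also give
$$
\eta(\pi)\beta\le V_T(\pi)-\operatorname{Rev}_T(\sigma)+O(\rho).
$$
Substituting into (5), and using $u^*(\theta,\pi)\le\bar\theta$ and $\eta(\pi)\le\bar\theta$, proves (2). Along an asymptotically optimal sequence, the right side of (2) tends to $u^*(\theta,\pi)$. This is no dynamic rent extraction, which completes part 1. ∎
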